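# Approximate Equilibrium without Continuity in Language-based Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When preferences depend on coarse beliefs, as in the *language-based games* of Bjorndahl, Halpern, and Pass [3], there may be no correlated equilibrium and no approximate Nash equilibrium. We show that this failure can be repaired at arbitrarily small cost. Consider a game with finitely many players and strategies and bounded measurable utilities, in which every failure of rationality is witnessed by finitely many orders of belief. No continuity is assumed. For every $\varepsilon>0$ we construct two models of play. In the first, rationality is common belief, and all beliefs, of all orders, are within $\varepsilon$ of the truth in total variation. In the second, beliefs come from an exact common prior, and with probability $1-\varepsilon$ the players are drawn independently and are exactly rational. In continuous games, the limiting play of either kind of model is precisely Nash equilibrium play. Without finite witnesses, both existence results can fail.

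## Categories and Subject Descriptors

F.4.1 [**Mathematical Logic and Formal Languages**]: Mathematical Logic; J.4 [**Social and Behavioral Sciences**]: Economics

## 1. INTRODUCTION

In a classical game, an equilibrium asks two things of the players: that they act rationally given their beliefs, and that their beliefs be correct. Nash's theorem says that in a finite game these demands are compatible. They remain compatible in *psychological games* [2; 6], where utility depends on beliefs as well as on strategies, provided that the dependence is continuous.

Bjorndahl, Halpern, and Pass [3] argue that continuity is often the wrong assumption. In their *language-based games*, a player cares about which statements of some language are true, and a statement such as "she expects it" changes its truth value abruptly. They prove that rationalizable strategies exist whenever preferences are specified by finitely many formulas. They also show that such a game can lack a Nash equilibrium, observe that it can lack a correlated equilibrium too, and suggest that the fault may lie with the equilibrium concept. Rationalizability, however, allows beliefs to be arbitrarily wrong. How much of equilibrium analysis can a theory of coarse preferences keep?

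*Example 1. A surprise proposal, with a threshold.* We vary an example from [3]. Bob can propose or wait, and Alice has no choice to make. Alice *expects* a proposal if she gives it probability at least $r$, a fixed rational number in $(0,1)$. Bob gets utility 1 if he proposes when she does not expect it, or waits when she does. Otherwise he gets 0.

No mixed strategy is close to optimal once Alice knows it, and correlation does not produce an exact equilibrium either (Proposition 1). But suppose that Bob proposes with probability $r$, and that Alice is equally likely to estimate this probability as $r+\varepsilon$ or as $r-\varepsilon$. Then Bob is indifferent. Everyone is rational, and no one is wrong by more than $\varepsilon$.

Alternatively, we can keep beliefs exactly right by deriving them from the prior in Table 1.

| | propose | wait | wait (in error) |
|---|---|---|---|
| expects | $(1-\varepsilon)r/2$ | $(1-\varepsilon)(1-r)/2$ | $0$ |
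| does not expect | $(1-\varepsilon)r/2$ | $(1-\varepsilon)(1-r)/2$ | $\varepsilon$ |

**Table 1: Alice learns the row and Bob learns the column.**

Alice's posterior probability of a proposal is $r$ in the first row and less than $r$ in the second, so the row labels are accurate. Bob is rational except in the last column. □

We prove that both repairs work in every finite game in which irrationality always has a witness of finite order. This includes every game whose utilities depend on finitely many orders of belief, however discontinuously. Jagau and Perea [7] introduced this hypothesis, under the name *preservation of rationality at infinity*, and showed that it makes common belief of rationality possible. Their theorem, like that of [3], gives no control over the accuracy of beliefs.

There are two difficulties. First, any noise that we add to beliefs becomes a fact about which the players have further beliefs, and preferences may depend discontinuously on those too. Second, under a common prior, a player's strategy is correlated with what others think of it. Her own higher-order beliefs can therefore reveal which strategy she is meant to play, and her preferences may then tell her to play another.

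We make three contributions. First, we show that common belief of rationality can be combined with beliefs that are $\varepsilon$-correct about all events at once (Theorem 1(a)). Second, we construct an exact common prior that is a mixture, with weight $1-\varepsilon$, of independent and exactly rational play (Theorem 1(b)). In particular, approximate correlated equilibria exist in the usual ex ante sense. This is the harder half of the theorem. Third, we determine what happens as $\varepsilon\to0$. In continuous games we recover Nash equilibrium, and in finitely specified games of the probabilistic belief language the first construction yields a nonempty solution concept with a finite description.

Several of our ideas have precedents. Kakade and Foster [9] use random rounding on a triangulation to reconcile exact best responses with nearly correct forecasts. For a single order of belief, our proof of Theorem 1(a) is essentially that device. Christiano et al. [5] use arbitrarily small errors to avoid paradoxes of self-reference. Lipman [11] shows that a common prior places few restrictions on finitely many orders of belief, but the types he realizes may have small prior probability, whereas ours must carry nearly all of it. Priors with a rare exceptional event are central to the work of Kajii and Morris [8].

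Other approaches to discontinuity alter payoffs at the points of discontinuity [13] or allow finitely additive strategies [10]. We leave the utilities unchanged and use countably additive probabilities. Equilibrium for belief-dependent utilities on a given type space is studied in [4]; here the type space is part of the solution.

Section 2 sets up the framework, and Section 3 gives examples and counterexamples. Section 4 proves the existence theorem. Section 5 studies the limiting solution concepts.

## 2. FOUNDATIONS

### 2.1 Types and descriptions

Fix a game form with players $1,\dots,n$, where $n\ge2$, and nonempty finite strategy sets $\Sigma_i$. Omitting a player subscript denotes the product over all players, and the subscript $-i$ denotes the product over the players other than $i$. We write $\Delta(X)$ for the probability measures on $X$, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ for total variation distance.

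A **structure** $M$ gives each player a nonempty standard Borel space $T_i$ of **types**, together with Borel maps
$$s_i:T_i\to\Sigma_i,\qquad \beta_i:T_i\to\Delta(T_{-i}).$$
At the state $t\in T$, player $i$ plays $s_i(t_i)$, knows her own type, and has belief $\beta_i(t_i)$ about the others. A finite structure is a $\Gamma$-structure in the sense of [3]. A measure $P\in\Delta(T)$, with marginals $P_i$, is a **common prior** if
$$P(A\times C)=\int_A\beta_i(t_i)(C)\,dP_i(t_i)$$
for all $i$ and all Borel sets $A\subseteq T_i$ and $C\subseteq T_{-i}$.

Let $D_i^0=\Sigma_i$ and $D_i^{k+1}=D_i^k\times\Delta(D_{-i}^k)$, with the weak topology on measures. The **$k$-description** $d_i^k(t_i)\in D_i^k$ of a type is defined by $d_i^0=s_i$ and
$$d_i^{k+1}(t_i)=(d_i^k(t_i),h^{k+1}),$$
where $h^{k+1}$ is the law of $d_{-i}^k$ under $\beta_i(t_i)$. The sequence $(h^1,h^2,\dots)$ is the type's **hierarchy**. Its strategy and hierarchy together form its **description**.

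### 2.2 Languages, games, and rationality

By a **language** we mean a countable set of formulas, each of whose truth values at a state is a Borel function of the profile of descriptions, the same function in all structures.

Our main example is $\mathcal L_P$. It is generated from the propositions $play_i(\sigma_i)$ by negation, conjunction, and operators $B_i^r$ for rational $r\in[0,1]$, where $B_i^r\varphi$ says that player $i$ gives $\varphi$ probability at least $r$. By induction, the truth of a formula of modal depth $k$ is a Borel function of the $k$-descriptions. The belief language of [3] is the fragment that uses only $B_i=B_i^1$. (There, belief is defined using supports. The two definitions agree on finite structures.)

The **situation** $S(t)$ is the set of formulas true at $t$. A **game** consists of a language and, for each player, a bounded utility function $u_i$ on situations, measurable for the $\sigma$-algebra generated by the formulas. It is **finitely specified** if the utilities depend on the truth values of only finitely many formulas.

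To evaluate a deviation by $t_i$ to $\sigma$, add a type $t_i^\sigma$ that plays $\sigma$, has belief $\beta_i(t_i)$, and is given probability zero by everyone. As in [3], this changes player $i$'s strategy while holding fixed the others' beliefs and her beliefs about them. Set
$$EU_i(\sigma,t_i)=\int u_i(S(t_i^\sigma,t_{-i}))\,d\beta_i(t_i).$$
The type $t_i$ is **rational** if $s_i(t_i)$ maximizes this quantity, and $RAT$ is the event that all players' types are rational. The hierarchy of $t_i$ determines her belief about the others' descriptions, so $EU_i(\sigma,t_i)$ depends only on $\sigma$ and that hierarchy.

A game is **finitely refutable** if, for every irrational type, there is a $k$ such that all types of that player with the same $k$-description, in all structures, are irrational. This is the condition of [7], stated in our setting. If $k=K$ always works, the game has **order $K$**.

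If the utilities are functions of the $m$-descriptions, then the game has order $m+1$. Thus every finitely specified $\mathcal L_P$-game has finite order.

Call a game **continuous** if a type is rational whenever its description is a limit, in the product topology, of descriptions of rational types. This holds if each $EU_i(\sigma,\cdot)$ is continuous in the hierarchy, as in classical games. Continuous games are finitely refutable, since descriptions that agree with a given one to higher and higher order converge to it.

### 2.3 Two kinds of equilibrium

Given a mixed strategy profile $\mu$, let $M_\mu$ be the structure in which the types of player $i$ are the strategies in the support of $\mu_i$, all with belief $\mu_{-i}$. Following [3], $\mu$ is a **Nash equilibrium** if every type in $M_\mu$ is rational. We relax this in two ways. In both, $\pi=\pi_1\otimes\cdots\otimes\pi_n$ is a product probability measure on the states of a structure $M$.

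The pair $(M,\pi)$ is an **$\varepsilon$-accurate equilibrium** if every type is rational and
$$\|\beta_i(t_i)-\pi_{-i}\|\le\varepsilon\quad\text{for all $i$ and all $t_i$.}$$
It is **unbiased** if $\int\beta_i\,d\pi_i=\pi_{-i}$ for all $i$. We think of $\pi$ as the true distribution. Every player then knows, to within $\varepsilon$, the probability of every statement about the others, however deeply nested. Since rationality and accuracy hold at all states, both are common belief.

The triple $(M,P,\pi)$ is an **$\varepsilon$-noisy equilibrium** if $P$ is a common prior and
$$\pi(RAT)=1,\qquad P\ge(1-\varepsilon)\pi.$$
Here the true distribution is $P$, and beliefs are exactly correct. We have $P(RAT)\ge1-\varepsilon$, so player $i$ gains at most $2\varepsilon\sup|u_i|$ ex ante from any rule for deviating. Thus $P$ is an approximate correlated equilibrium (cf. [1]).

## 3. EXAMPLES

We first return to Example 1. It shows that $\varepsilon$ cannot be zero in either definition, and that a noisy equilibrium needs both its small correlation and its small chance of error.

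PROPOSITION 1. *In Example 1, no common prior has $P(RAT)=1$, and every common prior that is a product measure has $P(RAT)\le\max\{r,1-r\}$.*

PROOF. Let $A$ be the event that Bob proposes and $E$ the event that Alice expects it. If $P(RAT)=1$, then
$$\begin{aligned}(1-r)P(A\wedge\neg E)&\ge(1-r)P(A\wedge E)\ge rP(\neg A\wedge E)\\&\ge rP(\neg A\wedge\neg E)\ge(1-r)P(A\wedge\neg E).\end{aligned}$$
The first and third inequalities follow from Bob's rationality, and the others from the definition of $E$. The last is strict unless $P(\neg E)=0$. Hence $P(\neg E)=0$, and then all four probabilities vanish, which is impossible.

If $P$ is a product, Alice almost surely gives $A$ probability $P(A)$. If $P(A)\ge r$, proposing is almost surely irrational. Otherwise waiting is. □

*Example 2. Indignant altruism.* This game from [3] is a prisoner's dilemma. A player gets 3 for mutual cooperation, 1 for mutual defection, 5 for defecting alone, and 0 for cooperating alone, except that she gets $-1$ if she defects against an opponent who is sure that she will. It has no Nash equilibrium.

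Give each player three types: two that defect and one that cooperates, in that order. Let $\pi_i=(\frac12,\frac12,0)$, and let $z=\varepsilon/3$, where $0<\varepsilon<1$. The first type has belief $\pi_{-i}$, and the other two have belief
$$\left(\tfrac{1+z}2,\ \tfrac{1-3z}2,\ z\right).$$
Only the first type is sure that the opponent defects. Both strategies give the first type expected utility 0, and both give the other types $3z$. So this is an $\varepsilon$-accurate equilibrium. Both players defect, but half the time a slight doubt remains, and this is enough to make defecting rational. □

*Example 3. Ahead of the crowd.* Each of two players can adopt a fashion (strategy 1) or decline it (strategy 0). Each likes it unless she suspects that it is already established, in the following sense, which is a variant of common $p$-belief [12]. For $j\ne i$, let $Z_i^0$ be a tautology and let
$$Z_i^{k+1}=B_i^{1/3}(play_j(1)\wedge Z_j^k).$$
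By induction, these events decrease with $k$. Add to $\mathcal L_P$ a formula $Z_i$ for their conjunction. Player $i$ gets 1 if she declines and $Z_i$ holds, or adopts and $Z_i$ fails. Otherwise she gets 0. Adopting can thus be irrational for a reason that involves all orders of belief. □

PROPOSITION 2. *In Example 3, every structure has an irrational type, and every common prior has $P(RAT)\le20/21$.*

PROOF. A type satisfying $Z_i$ gives probability at least $1/3$ to $play_j(1)\wedge Z_j$, and hence to the opponent's being irrational. If all types were rational, none would satisfy $Z_i$, so all would adopt. But then all would satisfy $Z_i$.

Now let $P$ be a common prior, and let $e=P(\neg RAT)$. The same observation gives $P(Z_i)\le3e$. So the event $W=RAT\wedge\neg Z_1\wedge\neg Z_2$ has probability at least $1-7e$, and on $W$ both players adopt.

We finish with the critical path argument of [8]. Let $k_i$ be the least $k$ for which $Z_i^k$ fails, or $\infty$ if there is none. A type with $k_i<\infty$ gives probability less than $1/3$ to the event that $j$ adopts and $k_j\ge k_i$. Thus $P(W\wedge(k_j\ge k_i))\le1/3$. Summing over $i$ gives $P(W)\le2/3$, so $e\ge1/21$. □

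## 4. EXISTENCE

THEOREM 1. *Consider a finitely refutable game with $n\ge2$ players, finite strategy sets, and bounded measurable utilities. For every $\varepsilon\in(0,1)$, the game has*

*(a) an unbiased $\varepsilon$-accurate equilibrium, and*

*(b) an $\varepsilon$-noisy equilibrium.*

*If the game has finite order, both structures can be chosen finite.*

In both parts, we restrict the beliefs of each order to a finite set and move between these beliefs by varying their probabilities. The distribution of best responses then varies continuously, even though the best responses themselves need not.

### 4.1 Grids and fixed points

A **grid** consists of finite sets $H_i^k$ of sequences $h=(h^1,\dots,h^k)$, built recursively as follows. We write $X_i^k=\Sigma_i\times H_i^k$, and regard it as a subset of $D_i^k$.

The set $H_i^0$ contains only the empty sequence. For $h\in H_i^k$, let $F(h)$ be the set of $q\in\Delta(X_{-i}^k)$ whose marginal on $X_{-i}^{k-1}$ is $h^k$. When $k=0$ there is no constraint. The set $F(h)$ is a nonempty polytope. Triangulate it into simplices of diameter at most some number $\delta_k>0$, choose a nonempty set $V(h)$ of vertices of the triangulation, and let
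$$H_i^{k+1}=\{(h,v):h\in H_i^k,\ v\in V(h)\}.$$

For $q\in F(h)$, the **rounding** $R(q)$ is the distribution on vertices given by the barycentric coordinates of $q$. It is continuous in $q$, has mean $q$, and is supported within distance $\delta_k$ of $q$.

LEMMA 1. *Let $K\ge1$. Suppose that each type $t_i$ of a structure is measurably labeled by some $(s_i(t_i),h)\in X_i^K$, and that under $\beta_i(t_i)$ the others' labels, truncated to level $K-1$, have law $h^K$. Then each type's label is its $K$-description.*

PROOF. Labels and descriptions agree at level 0. Suppose that they agree at level $k<K$. Then the law of $d_{-i}^k$ under $\beta_i(t_i)$ is the marginal of $h^K$ on $X_{-i}^k$, which is $h^{k+1}$. So they agree at level $k+1$. □

Let $X_i^\infty$ be the inverse limit of the sets $X_i^k$, a compact metrizable space. Let $(\sigma,h)\in X_i^\infty$ play $\sigma$ and hold the unique belief whose marginal on each $X_{-i}^k$ is $h^{k+1}$. This defines a structure $M^\infty$ in which, by Lemma 1, each type is its own description.

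Let $G_i\subseteq X_i^\infty$ be the set of rational types, and let $G_i^K$ be its projection to $X_i^K$. Finite refutability implies that $G_i$ is closed. Every hierarchy has a best response, so for each $K$ we can fix functions $f_i:H_i^K\to\Sigma_i$ such that
$$(f_i(h),h)\in G_i^K\quad\text{for all }h\in H_i^K.$$
If the game has order $K$, then any type whose $K$-description lies in $G_i^K$ is rational. For other games we pass to a limit.

LEMMA 2. *For each $K$, let $\pi^{(K)}$ be a product probability measure on $X^K$ supported in $G^K$. Along a subsequence, the marginals at every finite level converge to those of a product measure on $X^\infty$ supported in $G$.*

PROOF. A diagonal argument gives convergence at every level. The limits are consistent product measures, so they define a product measure on $X^\infty$. If $x$ is in its support, then for every $k$ the truncation of $x$ to level $k$ lies in $G^k$. Since $G$ is closed, $x\in G$. □

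A **plan** $\xi$ of length $K$ specifies, for every $i$, a distribution $\xi_i\in\Delta(\Sigma_i)$ and distributions $\xi_i(\cdot\mid\sigma,h)\in\Delta(V(h))$ for all $(\sigma,h)\in X_i^k$ with $k<K$. Plans of length $K$ form a compact convex set $\Xi^K$. A plan generates a law $\pi_i^\xi$ on $X_i^K$ by drawing a strategy first and then drawing the beliefs one order at a time. The next lemma matches this with a process that draws the beliefs first and then best-responds.

LEMMA 3. *Suppose that for all $i$, $k<K$, and $h\in H_i^k$ we are given a continuous map $\xi\mapsto q_h^\xi\in F(h)$ on $\Xi^K$, with $R(q_h^\xi)$ supported in $V(h)$. Generate a random $h\in H_i^K$ from the empty sequence by repeatedly appending to the current sequence $h'$ a vertex drawn from $R(q_{h'}^\xi)$. Let $\rho_i^\xi$ be the law of $(f_i(h),h)$. Then some $\xi$ satisfies $\pi_i^\xi=\rho_i^\xi$ for all $i$.*

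PROOF. The law $\rho_i^\xi$ is continuous in $\xi$. Using the same symbol for its marginals, let $\Phi(\xi)$ be the set of plans $\zeta$ satisfying all the equations
$$\zeta_i(\sigma)=\rho_i^\xi(\sigma),\qquad \rho_i^\xi(x)\,\zeta_i(v\mid x)=\rho_i^\xi(x,v).$$
This set is nonempty, since we can use conditional probabilities where they are defined and arbitrary distributions elsewhere. It is convex, and $\Phi$ has a closed graph. By Kakutani's theorem, some $\xi$ lies in $\Phi(\xi)$. Induction on the level gives $\pi_i^\xi=\rho_i^\xi$. □

### 4.2 Accurate equilibrium

PROOF OF THEOREM 1(a). Choose a grid with $\sum_k\delta_k\le\varepsilon$ in which $V(h)$ contains all the vertices of the triangulation. Fix $K\ge1$. Given $\xi\in\Xi^K$ and a player $i$, define $\Lambda_k:\Delta(X_{-i}^{k-1})\to\Delta(X_{-i}^k)$, for $1\le k\le K$, by
$$(\Lambda_k\nu)(z,v)=\nu(z)\prod_{j\ne i}\xi_j(v_j\mid z_j).$$
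This map is affine and preserves total variation distance. Writing $\pi^k$ for the marginal of $\pi^\xi$ at level $k$, we have $\Lambda_k\pi_{-i}^{k-1}=\pi_{-i}^k$.

Apply Lemma 3 with $q_h^\xi=\pi_{-i}^0$ for the empty sequence and $q_h^\xi=\Lambda_kh^k$ for $h\in H_i^k$, $k\ge1$. At the resulting plan, $\pi=\pi^\xi$ is supported in $G^K$. The random sequence $h$ satisfies
$$\|h^{k+1}-\pi_{-i}^k\|\le\delta_k+\|h^k-\pi_{-i}^{k-1}\|,\qquad \mathbb E\,h^{k+1}=\Lambda_k\,\mathbb E\,h^k,$$
starting from $\|h^1-\pi_{-i}^0\|\le\delta_0$ and $\mathbb E\,h^1=\pi_{-i}^0$. Therefore, for all $k<K$,
$$\|h^{k+1}-\pi_{-i}^k\|\le\varepsilon\ \text{ on the support of }\pi_i^{k+1},\qquad \int h^{k+1}\,d\pi_i=\pi_{-i}^k.\tag{1}$$

Suppose that the game has order $K$. Let $T_i$ be the support of $\pi_i$, and give the type $(\sigma,h)$ the strategy $\sigma$ and the belief $\Lambda_Kh^K$. By (1), these beliefs are within $\varepsilon$ of $\pi_{-i}$ and average to it. In particular, they are supported in $T_{-i}$, so we have a structure. By Lemma 1, all its types have $K$-descriptions in the sets $G_i^K$, and so are rational.

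In general, carry out the construction for every $K$, and let $\pi$ be a limit given by Lemma 2. A truncation with positive probability in the limit has positive probability eventually along the subsequence, so (1) holds for every $k$. Let $T_i\subseteq G_i$ be the support of $\pi_i$. The second part of (1) shows that each type in $T_i$ gives probability 1 to $T_{-i}$. We can therefore restrict $M^\infty$ to $T$ without changing any description. Total variation distance on $X_{-i}^\infty$ is the supremum of the distances between the finite marginals. Hence (1) gives both accuracy and unbiasedness. □

### 4.3 Noisy equilibrium

We now add each order of belief by sending the players signals, so that a common prior is maintained throughout. In Lemma 3, the target $q_h^\xi$ may depend on a player's lower-order beliefs, but not on her strategy. We must therefore keep her posterior from depending on her strategy, even though the distribution of her signals does depend on it. Rare exceptional signals absorb the discrepancy.

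Let $Y_i^k=X_i^k\times\{0,1\}^k$. An element $y$ consists of a description $[y]\in X_i^k$ and one **mark** for each order of belief, where mark 1 indicates an exceptional signal. Call $y$ **regular** if all its marks are 0. We identify $X_i^k$ with the regular elements of $Y_i^k$.

LEMMA 4. *There is a grid with the following property. For each $k\ge0$ and $\xi\in\Xi^k$, there are $P^k\in\Delta(Y^k)$ and beliefs $p_y\in\Delta(Y_{-i}^k)$, for all $i$ and $y\in Y_i^k$, which depend continuously on $\xi$ and satisfy:*

*(i) $P^k(y,z)=P_i^k(y)\,p_y(z)$ for all $z\in Y_{-i}^k$.*

*(ii) If $[y]=(\sigma,h)$, then the image $q_y$ of $p_y$ on $X_{-i}^k$ is a strictly positive element of $F(h)$, and $R(q_y)$ is supported in $V(h)$.*

*(iii) If $y=(\sigma,h)$ is regular, then $p_y$ does not depend on $\sigma$.*

*(iv) Let $x\in X^k$. Suppose that for each $i$ and each proper truncation $y$ of $x_i$, the support of $\xi_i(\cdot\mid y)$ is contained in that of $R(q_y)$, where $q_y$ is computed from the restriction of $\xi$. Then $P^k(x)\ge(1-\varepsilon)\pi^\xi(x)$.*

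PROOF. We build the grid and the beliefs together. At level 0, let $P_i^0$ mix $\xi_i$ with the uniform distribution, giving the latter weight $\varepsilon/(2n)$. Let $P^0$ be the product of these measures, and let $p_y=P_{-i}^0$.

Suppose that $P^k$ and the beliefs at level $k$ have been built. By continuity and compactness, there is an $a\in(0,1]$ such that every coordinate of every $q_y$ is at least $a$, for all $\xi\in\Xi^k$. Set
$$\eta=\eta_k=\varepsilon2^{-k-3},\qquad\theta=\frac{\eta}{12n},\qquad\delta_k=\frac{\theta a}{2}.$$
For $h\in H_i^k$, let $V(h)$ consist of the strictly positive vertices of the triangulation. Since $\delta_k<a$, each $R(q_y)$ is supported in the corresponding $V(h)$, which is therefore nonempty.

Fix $\xi\in\Xi^{k+1}$. For $y\in Y_i^k$ with $[y]=(\sigma,h)$, and for $v\in V(h)$ and $z\in Y_{-i}^k$, define
$$L_y(v,z)=\frac{v([z])}{q_y([z])},\qquad \ell_y(v)=\min_zL_y(v,z)>0.$$
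Then $z\mapsto p_y(z)L_y(v,z)$ is a probability distribution whose image on $X_{-i}^k$ is $v$. So a signal with likelihood proportional to $L_y(v,\cdot)$ gives the player exactly the belief $v$.

*Step 1: ordinary signals.* Fix a continuous function $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,\delta_k]$ and 0 on $[2\delta_k,\infty)$. Define $\kappa_y\in\Delta(V(h))$ by giving each $v$ the mass
$$\chi(\|v-q_y\|)\,\xi_i(v\mid[y]),$$
and distributing the remaining mass according to $R(q_y)$. Every vertex in the support of $\kappa_y$ is within $\theta a$ of $q_y$, so
$$\kappa_y(v)>0\ \Longrightarrow\ |L_y(v,z)-1|\le\theta\ \text{ for all }z.\tag{2}$$
If the support of $\xi_i(\cdot\mid[y])$ is contained in that of $R(q_y)$, then $\kappa_y=\xi_i(\cdot\mid[y])$.

*Step 2: exceptional signals.* Let $\gamma=\theta a$, let $U$ be the uniform distribution on $V(h)$, and let $\bar v$ be its mean. Define $q^*$ by
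$$q_y=(1-\eta)\sum_v\kappa_y(v)\,v+\gamma\bar v+(\eta-\gamma)q^*.$$
By (2), and since $\gamma\le\theta q_y$ in every coordinate, we have
$$|q^*-q_y|\le\frac{2\theta}{\eta-\theta}\,q_y\le\frac2{23}\,q_y$$
in every coordinate. Thus $q^*$ is a nonnegative vector that is an affine combination of points of $F(h)$, so it lies in $F(h)$. Every vertex in the support of $R(q^*)$ is coordinatewise at least $q^*-\delta_k\ge\frac34q_y$, and so lies in $V(h)$.

Let $w_y=\gamma U+(\eta-\gamma)R(q^*)$, a strictly positive measure on $V(h)$. The definition of $q^*$ gives
$$\sum_v\big((1-\eta)\kappa_y(v)+w_y(v)\big)L_y(v,z)=1\quad\text{for all }z.\tag{3}$$
Also, $\sum_vw_y(v)\ell_y(v)\ge\frac34(\eta-\gamma)\ge\eta/2$. Let $\lambda_y$ be the probability distribution proportional to $w_y\ell_y$. It is strictly positive, and
$$w_y(v)L_y(v,z)\ge\tfrac\eta2\,\lambda_y(v)\quad\text{for all }v,z.\tag{4}$$

*Step 3: coupling the signals.* Fix a profile $t\in Y^k$. Abbreviate $\kappa_{t_i}$, $w_{t_i}$, $\lambda_{t_i}$ by $\kappa_i$, $w_i$, $\lambda_i$, and $L_{t_i}(v,t_{-i})$ by $L_i(v)$. Write $|e|$ for the total mass of a measure $e$. Set $\alpha=(1-\eta)(1-2\theta)$ and
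$$\begin{aligned}e_i(v)&=(1-\eta)\kappa_i(v)\big(L_i(v)-1+2\theta\big),\\ g_i(v)&=w_i(v)L_i(v)-\lambda_i(v)\sum_{j\ne i}|e_j|.\end{aligned}$$
By (2), $e_i\ge0$ and $|e_i|\le3\theta$. Since $3n\theta=\eta/4$, (4) shows that $g_i$ is strictly positive. By (3),
$$|g_i|=1-\alpha-\sum_{j=1}^n|e_j|.$$
This number does not depend on $i$; call it $g$.

Each player now receives a signal $(v_i,m_i)$, consisting of a vertex and a mark. The joint law $J(\cdot\mid t)$ gives a profile of signals the probability
$$\begin{cases}\alpha\prod_j\kappa_j(v_j)&\text{if all marks are }0,\\ e_i(v_i)\prod_{j\ne i}\lambda_j(v_j)&\text{if player $i$ alone has mark }0,\\ g^{1-n}\prod_jg_j(v_j)&\text{if all marks are }1,\\ 0&\text{otherwise.}\end{cases}$$
The total mass is $\alpha+\sum_j|e_j|+g=1$. The marginal for player $i$ is
$$J_i(v,0\mid t)=(1-\eta)\kappa_i(v)L_i(v),\qquad J_i(v,1\mid t)=w_i(v)L_i(v).\tag{5}$$
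Define $P^{k+1}$ by drawing $t$ from $P^k$ and appending signals drawn from $J(\cdot\mid t)$.

*Step 4: the new beliefs.* Let $z\in Y_{-i}^k$, and let $o=(v_j,m_j)_{j\ne i}$ denote the others' signals. For $y'=(y,v,1)$, set
$$p_{y'}(z,o)=p_y(z)\,J\big((v,1),o\mid y,z\big)/w_y(v).$$
For $y'=(y,v,0)$, let $c=\min\{1-2\theta,\ (1-\theta)\ell_y(v)\}$, and set
$$p_{y'}(z,o)=p_y(z)\cdot\begin{cases}c\prod_{j\ne i}\kappa_{z_j}(v_j)&\text{if all marks in $o$ are }0,\\ (L_y(v,z)-c)\prod_{j\ne i}\lambda_{z_j}(v_j)&\text{if all marks in $o$ are }1,\\0&\text{otherwise.}\end{cases}\tag{6}$$
Note that $L_y(v,z)>c>0$. All denominators in the construction are positive, so everything is continuous in $\xi$, including the beliefs of types of probability zero.

We check (ii). For either mark, summing $p_{y'}(z,o)$ over $o$ gives $p_y(z)L_y(v,z)$, by (5) or (6). So $p_{y'}$ is a probability distribution whose image on $X_{-i}^k$ is $v$, and hence $q_{y'}\in F((h,v))$. Moreover, $p_{y'}(z,o)>0$ whenever $p_y(z)>0$ and all marks in $o$ are 1. Since $q_y$ is strictly positive, so is $q_{y'}$.

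We check (i). For mark 1, the definition gives
$$P^{k+1}(y',\cdot)=P_i^k(y)\,w_y(v)\,p_{y'}.$$
For mark 0, we claim that
$$P^{k+1}(y',\cdot)=P_i^k(y)\,(1-\eta)\kappa_y(v)\,p_{y'}.$$
If $\kappa_y(v)=0$, both sides vanish. Otherwise, (2) gives $(1-\theta)\ell_y(v)\ge(1-\theta)^2\ge1-2\theta$. So $c=1-2\theta$, and the claim follows by comparing (6) with $J$. In both cases $P^{k+1}(y',\cdot)$ is a multiple of the probability distribution $p_{y'}$, which is (i).

We check (iii). Formula (6) depends on $y$ only through $p_y$, since $p_y$ determines $L_y$, $\ell_y$, and $c$. It involves the signal distributions $\kappa_{z_j}$ and $\lambda_{z_j}$ of the other players, but not those of $y$. So (iii) passes from level $k$ to level $k+1$. This completes the recursion.

Finally, under the hypothesis of (iv), Step 1 gives $\kappa_y=\xi_i(\cdot\mid y)$ at every proper truncation $y$ of every $x_i$. At level $j$ we have $\alpha\ge1-2\eta_j$. The first case in the definition of $J$ therefore gives
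$$P^k(x)\ge\Big(1-\frac\varepsilon{2n}\Big)^n\prod_{j<k}(1-2\eta_j)\;\pi^\xi(x)\ge(1-\varepsilon)\pi^\xi(x),$$
because $\sum_j2\eta_j\le\varepsilon/2$. □

PROOF OF THEOREM 1(b). Use the grid of Lemma 4, and fix $K\ge1$. For $h\in H_i^k$ with $k<K$, let $q_h^\xi=q_y$, where $y=(\sigma,h)$ is regular. By (iii), the choice of $\sigma$ does not matter. Lemma 3 gives a plan $\xi$ such that $\pi=\pi^\xi=\rho^\xi$, and this measure is supported in $G^K$.

Suppose that $y$ is a proper truncation of positive probability under $\pi_i$, and that $\xi_i(v\mid y)>0$. Then $(y,v)$ has positive probability under $\pi_i=\rho_i^\xi$, so $v$ is in the support of $R(q_y)$. Thus (iv) applies to every $x$ in the support of $\pi$, and
$$P^K\ge(1-\varepsilon)\pi.$$

Consider the finite structure with types $Y_i^K$ and beliefs $p_y$. By (i), it has common prior $P^K$. By (ii) and Lemma 1, the $K$-description of $y$ is $[y]$. If the game has order $K$, then $\pi(RAT)=1$, and we are done.

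In general, let $Q^{(K)}$ be the image of $P^K$ on $X^K$, and write $\pi^{(K)}$ for $\pi$. Then $Q^{(K)}\ge(1-\varepsilon)\pi^{(K)}$. Summing (i) over extensions and marks shows that, for $k<K$, $x=(\sigma,h)\in X_i^{k+1}$, and $z\in X_{-i}^k$, the marginals satisfy
$$Q^{(K)}(x,z)=Q_i^{(K)}(x)\,h^{k+1}(z).\tag{7}$$
Pass to a subsequence along which all finite marginals of $Q^{(K)}$ and $\pi^{(K)}$ converge, to those of measures $P$ and $\pi$ on $X^\infty$. By Lemma 2, $\pi$ is a product measure with $\pi(RAT)=1$ in $M^\infty$. The inequality $P\ge(1-\varepsilon)\pi$ holds on cylinder sets, and the limit of (7) gives the common prior identity on cylinder sets. Both extend to all Borel sets by the monotone class theorem. So $(M^\infty,P,\pi)$ is an $\varepsilon$-noisy equilibrium. □

Part (a) contains the existence of rationalizable strategies. For our game forms and utilities, it therefore strengthens Theorem 1 of [3] and the existence theorem of [7]. Proposition 2 shows that finite refutability cannot be dropped from either part. Part (b) does, however, survive the addition of the ordinary common belief operator $CB$, where $CB\varphi$ says that everyone believes $\varphi$, everyone believes that, and so on.

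COROLLARY 1. *Every finitely specified game in the extension of $\mathcal L_P$ by $CB$ has an $\varepsilon$-noisy equilibrium for every $\varepsilon\in(0,1)$.*

PROOF. The general case of the preceding proof uses finite refutability only to show that the sets $G_i$ are closed. It suffices to show that every formula defines a clopen subset of $X^\infty$. Then the utilities, and hence rationality, depend on only finitely many coordinates.

The Boolean connectives and the operators $B_i^r$ preserve clopen sets. Suppose that $\varphi$ is clopen. If it holds everywhere, so does $CB\varphi$. Otherwise, since all beliefs in this grid have full support, $B_2\varphi$ fails on a nonempty clopen set of types of player 2. Then $B_1B_2\varphi$ holds nowhere, and neither does $CB\varphi$. □

## 5. SOLUTION CONCEPTS

We now let $\varepsilon$ tend to zero.

### 5.1 Nash equilibrium

In continuous games, the two relaxations add no new limiting behavior.

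PROPOSITION 3. *In a continuous game, a mixed strategy profile $\mu$ is a Nash equilibrium if and only if it is a limit of the strategy distributions of $\varepsilon_m$-accurate equilibria with $\varepsilon_m\to0$. The same holds for noisy equilibria.*

PROOF. If $\mu$ is a Nash equilibrium, then $M_\mu$, with $P=\pi=\mu$, is an equilibrium of both kinds for every $\varepsilon$.

For the converse, we first note that an equilibrium of either kind satisfies
$$\int\|\beta_i(t_i)-\pi_{-i}\|\,d\pi_i\le2\varepsilon.\tag{8}$$
This is immediate in the accurate case. In the noisy case, the left side is the distance between $\pi$ and the measure with marginal $\pi_i$ and conditional distributions $\beta_i$. Each of these is within $\varepsilon$ of $P$, because $\|P-\pi\|\le\varepsilon$.

Take a sequence of equilibria, with product measures $\pi^{(m)}$, whose strategy distributions converge to $\mu$. Let $\bar h_i$ be player $i$'s hierarchy in $M_\mu$. We claim that, under $\pi_i^{(m)}$, each $h^k$ converges in probability to $\bar h_i^k$. Suppose that this holds for all players through order $k$, which is vacuous for $k=0$. Then the law of $d_{-i}^k$ under $\pi_{-i}^{(m)}$ converges weakly to $\bar h_i^{k+1}$. By (8), the total variation distance between that law and $h^{k+1}$ tends to zero in probability. This proves the claim.

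If $\mu_i(\sigma)>0$, we can therefore choose rational types playing $\sigma$ whose hierarchies converge to $\bar h_i$. By continuity, the type $\sigma$ of $M_\mu$ is rational. □

With Theorem 1 and compactness, this recovers the existence theorem of Geanakoplos, Pearce, and Stacchetti [6], in its version for hierarchies of beliefs about pure strategies.

### 5.2 Limit equilibrium

With coarse preferences, the limit should record which belief formulas are true, as well as which strategies are played. Fix a finitely specified $\mathcal L_P$-game. Let $\Psi_i$ be the finite set of subformulas of the form $B_i^r\varphi$ in its specification. An **$i$-atom** is a strategy together with a subset of $\Psi_i$. The atom of a type records its strategy and the members of $\Psi_i$ that it satisfies.

A profile of atoms assigns a truth value to every subformula, and so determines the utilities. (On profiles that never arise, fix the utilities arbitrarily.) Given a strategy $\sigma$ and a distribution $\nu$ on the others' atoms, define the atom $at(\sigma,\nu)$, with strategy $\sigma$, by recursion on modal depth: it contains $B_i^r\varphi$ if and only if $\varphi$ has $\nu$-probability at least $r$. This is the atom of any type that plays $\sigma$ and whose belief induces $\nu$. Say that $\nu$ **justifies** $at(\sigma,\nu)$ if $\sigma$ maximizes
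$$\sum_z\nu(z)\,u_i(at(\sigma,\nu),z).$$

A **limit equilibrium** is a product distribution $\mu$ on profiles of atoms for which there are sets of atoms $A_i\supseteq\operatorname{supp}\mu_i$ with the following property: every member of $A_i$ is justified by distributions on $A_{-i}$ arbitrarily close to $\mu_{-i}$.

THEOREM 2. *Every finitely specified $\mathcal L_P$-game has a limit equilibrium. Its limit equilibria are exactly the limits of the atom distributions of $\varepsilon_m$-accurate equilibria with $\varepsilon_m\to0$.*

PROOF. Suppose that $\mu$ is such a limit. Pass to a subsequence along which the set $A_i$ of atoms of player $i$'s types is constant, for each $i$. Then $A_i$ contains the support of $\mu_i$. In each equilibrium, every member of $A_i$ is justified by the belief of a type with that atom. The distributions induced by these beliefs are supported in $A_{-i}$ and converge to $\mu_{-i}$. So $\mu$ is a limit equilibrium.

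Conversely, let $\mu$ be a limit equilibrium, and let $\varepsilon>0$. Take $A_i$ as the set of types of player $i$, and give each type a justifying belief on $A_{-i}$ within $\varepsilon$ of $\mu_{-i}$. By induction on modal depth, each type is its own atom, and so is rational. With $\pi=\mu$, this is an $\varepsilon$-accurate equilibrium.

Existence now follows from Theorem 1(a) and compactness. □

This concept makes a unique prediction in Example 1. If Bob proposed with probability greater than $r$, every atom available to Alice would expect the proposal, and proposing could not be justified. If the probability were less than $r$, waiting could not be justified. So Bob proposes with probability $r$. Both of his strategies must then be justified, which forces Alice to expect the proposal with probability $1/2$. She receives a surprise proposal with probability $r/2$.
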